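\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Federated Soft Poly-Level Learning with Optimal Round Complexity for Every Choice of Tolerances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In soft poly-level learning (PLL), each lower level of a nested problem has to be solved only up to its own tolerance. Jiao, Yang, and Huang gave a federated method that reaches an $\epsilon$-Pareto stationary point in $\mathcal{O}(1/\epsilon)$ iterations. Their guarantee concerns a penalized cutting plane surrogate, whose stationary points can violate the soft constraints, and it leaves open how the cost depends on the depth and the tolerances. We give a method whose output satisfies every soft constraint and is approximately Pareto stationary for the constrained problem. For smooth $G$-Lipschitz lower-level responses, it uses $\mathcal{O}((1+G^2)^{3m/4}/\epsilon)$ communication rounds. Here $m$ is the \emph{effective depth}, an explicit function of the tolerances that can be much smaller than the number of levels. We prove a matching lower bound for every depth and every choice of tolerances in $[0,1]$, including any mixture of hard and soft levels. It holds for randomized protocols with unrestricted messages and any prescribed number of local oracle calls per round. Neither bound hides a logarithmic factor.
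\end{abstract}

\begin{IEEEkeywords}
Multi-level Optimization, Federated Learning, Soft Constraint, Round Complexity.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{O}{ptimization} problems with many nested levels appear in architecture search, data reweighting, and robust continual learning. Following Jiao, Yang, and Huang \cite{fpll}, we call them poly-level learning (PLL) problems. In the federated version, worker $j\in[M]$ holds an objective $f_{i,j}$ for each level $i\in[n]$, and the problem is
\begin{equation}\label{eq:pll}
\begin{array}{l}
\min\ \big(f_{1,1}(x),\dots,f_{1,M}(x)\big)^\top\\
\ \ \text{s.t. } x_2=\arg\min_{x_2'}\sum_j f_{2,j}(x_1,x_2',\dots,x_n)\\
\qquad\qquad\ddots\\
\qquad\text{s.t. } x_n=\arg\min_{x_n'}\sum_j f_{n,j}(x_1,x_2',\dots,x_n'),
\end{array}
\end{equation}
where $x=(x_1,\dots,x_n)\in\R^d$. In \emph{soft} PLL, the $i$th minimizer is replaced by a computable response $\Phi_i(x_1,\dots,x_{i-1})$, and $x_i$ only has to lie within a tolerance $\delta_i$ of that response.

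\noindent\textbf{Existing guarantees.} The FPLL method \cite{fpll} approximates the soft constraints by quadratic cuts, moves the cuts into a penalty, and freezes them after $K_1$ iterations. Its main theorem gives an $\epsilon$-Pareto stationary point of this surrogate in $K_1+\mathcal{O}(1/\epsilon)$ iterations, provided the iterates stay bounded. Such a point need not satisfy the soft constraints (see Sec.~\ref{sec:theory}). Methods that differentiate through all responses do respect the constraints. Their bounds, however, grow like the square of the product of the level-wise Lipschitz constants \cite{remid}, and they make no use of the tolerances. This leads to the question: \textit{how many communication rounds does soft PLL require, as a function of the depth and the tolerances?}

We answer it up to constant factors. Let the responses be $G$-Lipschitz and put $\gamma=\sqrt{1+G^2}$. The \textbf{effective depth} $m$ is the largest number of levels $2\le i_1<\dots<i_m\le n$ for which
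\begin{equation}\label{eq:depth}
\sum_{l=1}^{m}\gamma^{m-l}\,\delta_{i_l}\le 1 .
\end{equation}
One level can magnify a perturbation by the factor $\gamma$. Thus $m$ is the length of the longest chain of levels whose magnified tolerances add up to at most one. With $\Gamma=\gamma^m$, the round complexity is
\[
\Theta\big(\Gamma^{3/2}/\epsilon\big).
\]
Our contributions are the following.
\begin{enumerate}
\item[\textbf{1)}] We strengthen the conclusion of \cite[Theorem~1]{fpll}. At the same rate in $\epsilon$, the output satisfies the soft constraints themselves and has a KKT certificate. The iterates are not assumed to be bounded.
\item[\textbf{2)}] We show that $\mathcal{O}(\Gamma^{3/2}/\epsilon)$ rounds suffice. The depth enters only through $m$. Even when all levels are hard, the exponent improves from the $\gamma^{2n}$ of hypergradient descent to $\gamma^{3n/2}$ for this certificate.
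\item[\textbf{3)}] We prove that $\Omega(\Gamma^{3/2}/\epsilon)$ rounds are necessary for each choice of tolerances. In high dimension, randomization, longer messages, and more local steps do not help.
\end{enumerate}
All results hold for every $n\ge2$.

\section{Related Work}

\subsection{Distributed Nested Optimization}
Sato, Tanaka, and Takeda \cite{sato} replace lower levels by finitely many gradient steps. AFTO \cite{afto} and FPLL \cite{fpll} analyze cutting plane relaxations of federated trilevel and poly-level problems. Yang, Zhang, and Wang \cite{yzw} treat chains of strongly convex responses over decentralized networks. For such chains with condition number $\kappa$, the REMID method of Wang and Ma \cite{remid} needs $\mathcal{O}(\kappa^{2n-1}/\epsilon)$ outer iterations. REMID controls the hypergradient, which is a stronger measure than our KKT residual, and it also computes the responses. We claim no improvement for that measure. Table~\ref{tab:compare} summarizes these results. Throughout, $\epsilon$ bounds a \emph{squared} norm, as in \cite{fpll}.

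\begin{table}[t]
\caption{Guarantees for nested problems. The last row counts communication rounds and the others count iterations.}
\label{tab:compare}
\centering
\begin{tabular}{l|ccc}
\toprule
Method & Certificate & Role of the tolerances & Bound\\
\midrule
AFTO \cite{afto} ($n=3$) & polyhedral relaxation & not quantified & $\mathcal{O}(1/\epsilon^2)$\\
FPLL \cite{fpll} & penalized cut surrogate & not quantified & $K_1+\mathcal{O}(1/\epsilon)$\\
REMID \cite{remid} (chains) & hypergradient & hard levels only & $\mathcal{O}(\kappa^{2n-1}/\epsilon)$\\
\midrule
\textbf{This work} & feasibility and KKT & any $\delta_i\in[0,1]$ & $\Theta(\gamma^{3m/2}/\epsilon)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Multi-objective and Constrained Optimization}
Without constraints, $\mathcal{O}(1/\epsilon)$ gradient steps give Pareto stationarity \cite{fvv,cagrad}. For general nonconvex constraints, Lin, Ma, and Xu \cite{lmx} need $\widetilde{\mathcal{O}}(\epsilon^{-3/2})$ steps under a non-singularity condition and $\widetilde{\mathcal{O}}(\epsilon^{-2})$ steps from a feasible start. Zuo et al.\ \cite{zuo} reach $\mathcal{O}(1/\epsilon)$ under non-singularity, using full Jacobians. For nested constraints, the smallest singular value of the Jacobian can be exponentially small in $n$, so the constants in the non-singular bounds deteriorate with the full depth.

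\subsection{Complexity Lower Bounds}
Our lower bound builds on the zero-chains of Carmon et al.\ \cite{carmon}. Inserting an inner chain between successive outer coordinates is an idea from minimax and bilevel optimization \cite{li,cjz,pzl}. Chen, Ji, and Zhang \cite{cjz} also use a lower level to lengthen the outer chain. Assigning alternate links to different workers is due to Arjevani and Shamir \cite{as}, and random rotations are used as in \cite{ws,carmon}. We are not aware of an earlier bound that is tight in the depth and the level-wise tolerances.

\section{Federated Soft Poly-level Learning}

Write $x_{<i}=(x_1,\dots,x_{i-1})$, and define $x_{\le i}$ likewise. For $i\ge2$, worker $j$ has a fixed local response map $\Phi_{i,j}(x_{<i})$, for example the result of several local gradient steps. Put
\[
f=\frac1M\sum_j f_{1,j},\qquad \Phi_i=\frac1M\sum_j\Phi_{i,j},\qquad r_i(x)=x_i-\Phi_i(x_{<i}).
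\]
We often write $\Phi_i(x)$ for $\Phi_i(x_{<i})$, and a prime on a map denotes its Jacobian. Given $\delta_2,\dots,\delta_n\in[0,1]$, the soft PLL problem is
\begin{equation}\label{eq:soft}
\min\ \big(f_{1,1}(x),\dots,f_{1,M}(x)\big)^\top\quad\text{s.t.}\quad \|r_i(x)\|\le\delta_i,\quad i=2,\dots,n.
\end{equation}
In the notation of \cite{fpll}, $g_i=\|r_i\|^2$ and $\varepsilon_i=\delta_i^2$. A level with $\delta_i=0$ is \emph{hard}.

An \emph{oracle call} of worker $j$ at a point $x$ returns $f_{1,j}(x)$, $\nabla f_{1,j}(x)$, and $\Phi_{i,j}(x)$, $\Phi_{i,j}'(x)s$, $\Phi_{i,j}'(x)^\top w$ for a chosen level $i$ and chosen vectors $s,w$. Like FPLL, our method does not need the product $\Phi_{i,j}'(x)s$. In one \emph{round}, the master sends messages, each worker makes oracle calls, and the workers reply.

The constants $L,G,\Delta>0$ are those of Assumptions~\ref{as:gap} and \ref{as:smooth} below, which are in force throughout. We also fix $\theta\in(0,1)$. The letters $c,C$ and the symbols $\mathcal{O},\Omega,\Theta$ refer to positive constants that depend only on $L,G,\Delta,\theta$. For a differentiable function $h$ we write
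\[
\cD_h(y',y)=h(y')-h(y)-\ip{\nabla h(y)}{y'-y}.
\]

\noindent\textbf{Overview of the framework.} Sec.~\ref{sec:scales} assigns a scale to each level and introduces a repair pass that visits only a few levels. Sec.~\ref{sec:model} builds a strongly convex upper model for the merit of the repaired point. Sec.~\ref{sec:alg} minimizes this model by steps that query all levels in parallel.

\subsection{Level-wise Scales and Damped Repair}\label{sec:scales}
For $\tau\ge0$ define
\begin{equation}\label{eq:rec}
\varsigma_1=1,\qquad \varsigma_i=\sqrt{\varsigma_{i-1}^2+(G\varsigma_{i-1}-\tau\delta_i)_+^2}\,.
\end{equation}
This describes the growth of a unit perturbation when level $i$ may absorb an amount $\tau\delta_i$. Fix a minimizer $\tau\ge 0$ of $\tau+\varsigma_n(\tau)$, let $\Lambda\ge1$ be the minimum value, and put $\sigma_i=\varsigma_i/\Lambda$. For any vector with blocks indexed by levels, we use the norm
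\[
|s|^2=\sum_i\|s_i\|^2/\sigma_i .
\]
The \emph{stiff} levels form the set $\cS=\{i\ge2: G\sigma_{i-1}>2\delta_i\}$. The other levels $i\ge2$ are \emph{slack}. The damping factor is $\kappa_i=\delta_i/(G\sigma_{i-1})$ for a stiff level and $\kappa_i=1$ for a slack level.

For $v=(v_i)_{i\in\cS}$, the \emph{damped repair} $\bar x=R(x,v)$ is computed from the top down:
\begin{equation}\label{eq:repair}
\bar x_i=x_i\quad(i\notin\cS),\qquad \bar x_i=x_i+v_i+(1-\kappa_i)\big(\Phi_i(\bar x)-\Phi_i(x)\big)\quad(i\in\cS).
\end{equation}
Each level follows only part of the change in its response and leaves the rest in its residual.

\subsection{A Convex Upper Model}\label{sec:model}
Let $\cK=\{1\}\cup\{k\ge2:\delta_k>0\}$. For $k\in\cK\setminus\{1\}$ put $\omega_k(u)=\sqrt{1+\|u\|^2/\delta_k^2}$. This function is convex and $\delta_k^{-1}$-Lipschitz, with a $\delta_k^{-2}$-Lipschitz gradient. Let $\omega_1$ be the constant $\sqrt{1+(1-\theta)^2}$, whose argument is ignored. The merit function is
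\[
\Psi(x)=f(x)+B\max_{k\in\cK}\omega_k(r_k(x)),\qquad B=\frac{\Delta}{\sqrt2-\omega_1}.
\]

Let $x^t$ be an iterate with $r_i(x^t)=0$ at all hard levels. For $k\in\cK\setminus\{1\}$ define
\[
\xi_k=\nabla\omega_k(r_k(x^t)),\qquad D_k(u)=\cD_{\omega_k}(u,r_k(x^t)),\qquad \chi_k(x)=f(x)-B\kappa_k\ip{\xi_k}{\Phi_k(x)},
\]
and set $D_1=0$, $\chi_1=f$. The adjoint $\pi_k=(\pi_{k,i})_{i\in\cS}$ is determined by requiring that
\begin{equation}\label{eq:adj}
\ell_k(x)=\chi_k(x)-\sum_{i\in\cS}\ip{\pi_{k,i}}{x_i-(1-\kappa_i)\Phi_i(x)}
\quad\text{satisfies}\quad \nabla_{x_i}\ell_k(x^t)=0\quad(i\in\cS).
\end{equation}
This linear system is block triangular with identity diagonal, so back substitution solves it.

The model variable is $y=(x,u)$. Here $u=(u_i)_{i\in\cS}$ holds target residuals, with $u_i$ fixed to $0$ at hard levels, and $|y|^2=|x|^2+|u|^2$. Put $v_i=u_i-r_i(x)$ for $i\in\cS$. For a slack level $k$, the symbol $u_k$ abbreviates $r_k(x)$. Let $y^0=(x^t,u^0)$ with $u_i^0=r_i(x^t)$. The model is $\phi=\max_{k\in\cK}\phi_k$, where
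\begin{align}
\phi_k(y)&=f(x)+B(\omega_k+D_k)(u_k)+\ip{\pi_k}{v}+a|x-x^t|^2+|u-u^0|^2+b\,\cH(v),\label{eq:model}\\
\cH(v)&=\sum_{i\in\cS}\frac{\sqrt{\sigma_1^2+\|v_i\|^2}-\sigma_1}{\sigma_i}.\nonumber
\end{align}
The constants $a,b$, and the number $U$ used next, come from Proposition~\ref{prop:model}.

\subsection{Distributed Accelerated Descent}\label{sec:alg}
At a point $w=(x,u)$, the master forms one cut for each $k\in\cK$ and takes their maximum:
\[
\hat\phi_w(y')=\max_{k\in\cK}\Big\{\phi_k(w)+\ip{\nabla\phi_k(w)}{y'-w}+2B\,\mathbf 1_{k\in\cS}\,\cD_{\omega_k}(u_k',u_k)\Big\}.
\]
This is an explicit convex function of $y'=(x',u')$. With $\alpha=U^{-1/2}$ and $z^0=y^0$, the inner steps are
\begin{equation}\label{eq:agd}
w^q=\frac{y^q+\alpha z^q}{1+\alpha},\qquad y^{q+1}=\arg\min_y\big\{\hat\phi_{w^q}(y)+U|y-w^q|^2\big\},\qquad z^{q+1}=y^q+\frac{y^{q+1}-y^q}{\alpha}.
\end{equation}
The master solves this strongly convex problem without further communication. Algorithm~\ref{alg} gives the whole method.

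\begin{algorithm}[t]
\caption{Federated soft PLL with damped repair}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialization:} point $x^0$, scales $\sigma_i$, $\eta=c\epsilon/\Lambda$ with $c$ a small constant, and $Q=\lceil2\sqrt U\rceil$.
\FOR{$t=0,1,\dots$}
\STATE the master and workers compute $\pi_k$ from Eq.~(\ref{eq:adj}), for all $k\in\cK$ in parallel;
\FOR{$q=0,\dots,Q-1$}
\STATE \emph{workers} return the values and vector--Jacobian products needed for $\hat\phi_{w^q}$;
\STATE \emph{master} performs the step in Eq.~(\ref{eq:agd});
\ENDFOR
\STATE \textbf{if} $\phi(y^Q)>\Psi(x^t)-\eta$, \textbf{return} $x^t$;
\STATE set $x^{t+1}=R(x,v)$, where $x$ and $v$ correspond to $y^Q$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\underline{\textbf{Discussion:}} Several ingredients are classical. Eq.~(\ref{eq:agd}) is Nesterov's scheme for max-type functions \cite[Sec.~2.3]{nesterov}, used inside an inexact proximal loop as in \cite{kmm,lmx}. The adjoint term is inspired by Fletcher's penalty \cite{fletcher}. Keeping all levels as variables resembles multiple shooting \cite{bock}, and repairing them afterwards resembles inexact restoration \cite{mp}. The new ingredients are the effective depth, the scales, the damped repair, and the resulting model, whose condition number is $\mathcal{O}(\Gamma)$ for all tolerances.

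\section{Theoretical Analyses}\label{sec:theory}

\begin{proposition}\label{prop:scales}
The scales satisfy $1/\Lambda=\sigma_1\le\dots\le\sigma_n\le1$ and
\begin{equation}\label{eq:sigma}
\sigma_{i-1}^2+(G\sigma_{i-1}-\delta_i)_+^2\le\sigma_i^2\le\gamma^2\sigma_{i-1}^2 .
\end{equation}
Moreover, $\Lambda\le C\Gamma$ and $|\cS|\le C\ln\Lambda$.
\end{proposition}

\textit{Proof:} See Appendix~\ref{app:props}.

\begin{proposition}\label{prop:model}
There are constants $a,b$ and a number $1\le U\le C\Lambda$, none depending on $x^t$, such that for all $y,y'$ and $k\in\cK$:
\begin{enumerate}
\item[(i)] $\phi(y^0)=\Psi(x^t)$ and $\Psi(R(x,v))\le\phi(y)$, and $R(x,v)$ has zero residual at every hard level;
\item[(ii)] $\cD_{\phi_k}(y',y)\ge|y'-y|^2+2B\,\cD_{\omega_k}(u_k',u_k)$;
\item[(iii)] $\hat\phi_y(y')+|y'-y|^2\le\phi(y')\le\hat\phi_y(y')+U|y'-y|^2$.
\end{enumerate}
\end{proposition}

\textit{Proof:} See Appendix~\ref{app:props}.

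\begin{definition}\label{def:stat}
\textbf{(Pareto Stationary Point)} A point $x$ is $\epsilon$-Pareto stationary for Eq.~(\ref{eq:soft}) if there are $\varrho\in[1-\theta,1]$, a probability vector $p\in\R^M$, and vectors $\lambda_2,\dots,\lambda_n$ such that $\|r_i(x)\|\le\varrho\delta_i$ for all $i\ge2$ and
\begin{gather}
\Big\|\sum_{j=1}^M p_j\nabla f_{1,j}(x)+\sum_{i=2}^n r_i'(x)^\top\lambda_i\Big\|^2\le\epsilon,\label{eq:stat}\\
\sum_{i=2}^n\big(\varrho\delta_i\|\lambda_i\|-\ip{\lambda_i}{r_i(x)}\big)\le\sqrt\epsilon .\label{eq:comp}
\end{gather}
\end{definition}

\underline{\textit{Discussion.}} Every summand in Eq.~(\ref{eq:comp}) is nonnegative. For $\epsilon=0$, these are the KKT conditions of Eq.~(\ref{eq:soft}) with the tolerances tightened by the common factor $\varrho$. With $\theta=0.01$, for instance, they are tightened by at most one percent. The point is always feasible for the prescribed tolerances.

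Stationarity of the surrogate in \cite{fpll} does not imply feasibility. Take scalar variables, $\Phi_i=0$, and $f_{1,j}=\sqrt{1+(x_2-2)^2}$. Each $L$-cut of \cite{fpll} removes only a ball. For any finite family of cuts, a point with $x_2=2$ outside these balls is exactly stationary for the surrogate, although $\|r_2\|=2>\delta_2$.

\begin{assumption}\label{as:gap}
\textbf{(Initial Gap)} The given point $x^0$ has $r_i(x^0)=0$ for all $i\ge2$, and $f(x^0)-\inf f\le\Delta$.
\end{assumption}

\underline{\textit{Discussion.}} A point with zero residuals is obtained from any $x_1^0$ by evaluating the responses once in order.

\begin{assumption}\label{as:smooth}
\textbf{(Smoothness)} Everywhere, $\|\nabla f\|\le L$ and $\|\Phi_i'\|\le G$. The gradient $\nabla f$ is $L$-Lipschitz, and each $\Phi_i'$ is $L$-Lipschitz in operator norm.
\end{assumption}

\underline{\textit{Discussion.}} These derivative bounds take the place of the bounded iterates and the smoothness of $g_i$ assumed in \cite{fpll}. No convexity is required. A response satisfies them, for suitable $G$ and $L$, if it consists of finitely many gradient steps from a fixed start on a loss with Lipschitz gradient and Lipschitz Hessian. The bottom-level response in \cite{fpll} is built from such steps. The intermediate residuals there are defined through the current cuts and change during the run, whereas our responses are fixed maps of the upper-level variables.

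\begin{theorem}\label{thm:iter}
\textbf{(Iteration Complexity)} Let $\epsilon\in(0,1]$. Under Assumptions~\ref{as:gap} and \ref{as:smooth}, Algorithm~\ref{alg} stops after $\mathcal{O}(\Gamma/\epsilon)$ outer iterations. Its output is $\epsilon$-Pareto stationary for Eq.~(\ref{eq:soft}), with $p_j=1/M$.
\end{theorem}

\textit{Proof:} See Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:comm}
\textbf{(Communication Complexity)} In the setting of Theorem~\ref{thm:iter}, Algorithm~\ref{alg} uses $\mathcal{O}(\Gamma^{3/2}/\epsilon)$ rounds. In each round, each worker exchanges $\mathcal{O}(nd)$ real numbers with the master and makes $\mathcal{O}(n^2)$ oracle calls.
\end{theorem}

\textit{Proof:} See Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:lower}
\textbf{(Lower Bound)} There is a constant $c>0$ with the following property. Let $n\ge2$, $M\ge2$, $\delta_2,\dots,\delta_n\in[0,1]$, $\epsilon\in(0,c]$, and $Q_0\in\mathbb N$. There is a distribution over instances of Eq.~(\ref{eq:soft}), in a sufficiently large dimension, that satisfy Assumptions~\ref{as:gap} and \ref{as:smooth} and on which the following holds.

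Consider any randomized protocol with unrestricted messages, at most $c\,\Gamma^{3/2}/\epsilon$ rounds, and at most $Q_0$ adaptive oracle calls per worker and round. With probability at least $9/10$, its output is infeasible or violates Eq.~(\ref{eq:stat}) for all $p$ and $\lambda$.
\end{theorem}

\textit{Proof:} See Appendix~\ref{app:lower}.

\underline{\textit{Discussion.}} The lower bound does not use Eq.~(\ref{eq:comp}). Hence the complexity is $\Theta(\Gamma^{3/2}/\epsilon)$ with or without complementarity. Table~\ref{tab:examples} evaluates Eq.~(\ref{eq:depth}) in four cases. Its last two rows show that the position of the hard levels matters. When they lie above the soft levels, the two costs multiply. When they lie below, only the larger cost is paid.

\begin{table}[t]
\caption{Optimal round complexity. In the last two rows, the remaining levels have tolerance $\delta>0$ and number at least $\log_\gamma(1/\delta)$.}
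\label{tab:examples}
\centering
\begin{tabular}{l|c}
\toprule
Tolerances & Rounds, up to constant factors\\
\midrule
all levels hard & $\gamma^{3n/2}/\epsilon$\\
all tolerances equal to $\delta$ & $\min\{\gamma^n,1/\delta\}^{3/2}/\epsilon$\\
levels $2,\dots,h+1$ hard & $(\gamma^h/\delta)^{3/2}/\epsilon$\\
levels $n-h+1,\dots,n$ hard & $\max\{\gamma^h,1/\delta\}^{3/2}/\epsilon$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Future Work}
We determined the round complexity of federated soft PLL for every depth and every choice of tolerances in $[0,1]$. It is governed by the effective depth, and one algorithm attains it while returning a feasible point.

The result treats $L,G,\Delta,\theta$ as constants and the local responses as oracles. We leave open the optimal dependence on those constants, the optimal number of transmitted bits, and the complexity in low dimension or with stochastic oracles.

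\appendices

\section{Detailed Proofs for Propositions \ref{prop:scales} and \ref{prop:model}}\label{app:props}

\noindent\textit{Proof of Proposition~\ref{prop:scales}:}

Since $\tau\le\Lambda$ and $\varsigma_n\le\Lambda$, the ordering and Eq.~(\ref{eq:sigma}) follow from Eq.~(\ref{eq:rec}). At a stiff level, Eq.~(\ref{eq:sigma}) gives
\begin{equation}\label{eq:geo}
\sigma_i\ge\sqrt{1+G^2/4}\;\sigma_{i-1},
\end{equation}
so $|\cS|\le C\ln\Lambda$. It remains to prove $\Lambda\le C\Gamma$.

Each $\varsigma_i$ is continuously differentiable in $\tau$. Denote its derivative by $\dot\varsigma_i$. At the minimizer put
\[
t_i=(G\varsigma_{i-1}-\tau\delta_i)_+/\varsigma_i,\qquad \alpha_i=\varsigma_{i-1}/\varsigma_i+Gt_i .
\]
Eq.~(\ref{eq:rec}) and its derivative give
\[
\varsigma_i=\alpha_i\varsigma_{i-1}-\tau\delta_it_i,\qquad \dot\varsigma_i=\alpha_i\dot\varsigma_{i-1}-\delta_it_i .
\]
The first identity shows $\alpha_i\ge1$. Since $(\varsigma_{i-1}/\varsigma_i)^2+t_i^2=1$, we also have $\alpha_i\le\min\{\gamma,1+Gt_i\}$.

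Let $P_i=\prod_{k>i}\alpha_k$ and $E=\sum_{i\ge2}P_i\delta_it_i$. Unrolling the two recursions gives $\varsigma_n=P_1-\tau E$ and $\dot\varsigma_n=-E$. Optimality of $\tau$ implies $E\le1$ and $\tau(1-E)=0$. Therefore $\Lambda=P_1$.

We now round these factors to a set of levels. The intervals $I_i=[\log_\gamma P_i,\log_\gamma P_{i-1})$, $i=2,\dots,n$, partition $[0,\log_\gamma\Lambda)$. The length of $I_i$ is at most $\min\{1,Gt_i/\ln\gamma\}$. Draw $\xi$ uniformly from $[0,1)$ and select level $i$ if $I_i$ meets $\xi+\mathbb Z$.

Each interval contains at most one such point, so at least $\log_\gamma\Lambda-1$ levels are selected. Level $i$ is selected with probability equal to the length of $I_i$. The number $n_i$ of selected levels deeper than $i$ is at most $\log_\gamma P_i+1$. Hence
\[
\E\sum_{i\text{ selected}}\gamma^{n_i}\delta_i\le\frac{\gamma G}{\ln\gamma}\,E\le\gamma^{q}
\]
for an integer $q\ge0$ depending only on $G$. Fix $\xi$ for which the sum is at most $\gamma^q$. Delete the $q$ deepest selected levels, or all of them if there are fewer. Every remaining term is divided by $\gamma^q$, so the remaining levels satisfy Eq.~(\ref{eq:depth}). Thus $m\ge\log_\gamma\Lambda-1-q$. \hfill$\square$

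\medskip
\noindent\textit{Proof of Proposition~\ref{prop:model}:}

\emph{Step 1: Weighted estimates.} The definitions and Eq.~(\ref{eq:sigma}) give, for all $i\ge2$,
\begin{equation}\label{eq:kappa}
\kappa_iG\sigma_{i-1}\le2\delta_i,\qquad \sqrt{1+(1-\kappa_i)^2G^2}\le\sigma_i/\sigma_{i-1}.
\end{equation}
In particular, $\delta_i\ge c\sigma_i$ at slack levels. By Eq.~(\ref{eq:geo}),
\[
\sum_{i\in\cS}\sigma_i\le C,\qquad \sum_{i\in\cS,\,i\ge k}1/\sigma_i\le C/\sigma_k\quad(k\in[n]).
\]
Consequently, for every $s\in\R^d$,
\begin{equation}\label{eq:norms}
\|s\|^2\le|s|^2\le\Lambda\|s\|^2,\qquad \|s_{\le i}\|^2\le\sigma_i|s|^2,\qquad \sum_{i\in\cS}\|s_{\le i}\|^2/\sigma_i\le C|s|^2 .
\end{equation}
Call $(\lambda_i)_{i\ge2}$ \emph{$A$-bounded} if $\sigma_i\|\lambda_i\|\le A$ at every stiff level and $\sum_{i\text{ slack}}\sigma_i\|\lambda_i\|\le A$. For such a family, Eq.~(\ref{eq:norms}) and Cauchy--Schwarz give
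\begin{equation}\label{eq:lagr}
\Big|\sum_i\ip{\lambda_i}{(\Phi_i'(x+s)-\Phi_i'(x))\tilde s}\Big|\le L\sum_i\|\lambda_i\|\,\|s_{<i}\|\,\|\tilde s_{<i}\|\le CA\,|s|\,|\tilde s|.
\end{equation}
That is, $\sum_i\ip{\lambda_i}{\Phi_i}$ is $CA$-smooth in the norm $|\cdot|$. The function $f$ is $L$-smooth in this norm. We also use $\|r_i(x+s)-r_i(x)\|\le\gamma\|s_{\le i}\|$.

\emph{Step 2: The repair and the adjoints.} Let $\bar x=R(x,v)$, $s=\bar x-x$, and $\nu=\sum_{i\in\cS}\|v_i\|/\sigma_i$. Set $v_i=0$ at slack levels. By Eqs.~(\ref{eq:repair}) and (\ref{eq:kappa}),
\[
\|s_{\le i}\|\le(\sigma_i/\sigma_{i-1})\|s_{<i}\|+\|v_i\| .
\]
By induction, and because $s$ is supported on the stiff levels,
\begin{equation}\label{eq:growth}
\|s_{\le i}\|\le\sigma_i\nu,\qquad |s|^2\le\nu^2\sum_{i\in\cS}\sigma_i\le C\nu^2 .
\end{equation}
For every $k\ge2$, Eq.~(\ref{eq:repair}) gives
\begin{equation}\label{eq:res}
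r_k(\bar x)=u_k+e_k,\qquad e_k=-\kappa_k\big(\Phi_k(\bar x)-\Phi_k(x)\big),\qquad \|e_k\|\le2\delta_k\nu .
\end{equation}
So the hard residuals vanish at $\bar x$. For $k\in\cK$, with the convention $\ip{\xi_1}{e_1}=0$,
\begin{equation}\label{eq:chi}
\chi_k(\bar x)-\chi_k(x)=f(\bar x)-f(x)+B\ip{\xi_k}{e_k}=\ip{\pi_k}{v}+\ell_k(\bar x)-\ell_k(x).
\end{equation}
Eqs.~(\ref{eq:growth}) and (\ref{eq:chi}), and the bound on $e_k$, hold for arbitrary $v$. The middle expression in Eq.~(\ref{eq:chi}) has absolute value at most $(L+2B)\nu$.

Take $x=x^t$ and let $v\to0$. By Eq.~(\ref{eq:adj}), $\ell_k(\bar x)-\ell_k(x^t)=o(\nu)$. Therefore
\begin{equation}\label{eq:pi}
\|\pi_{k,i}\|\le(L+2B)/\sigma_i .
\end{equation}
Since also $\kappa_k\|\xi_k\|\le C/\sigma_k$, Eq.~(\ref{eq:lagr}) shows that $\ell_k$ is $C$-smooth in $|\cdot|$.

\emph{Step 3: Proof of (i).} The equality $\phi(y^0)=\Psi(x^t)$ is immediate. For general $y$, we have $\ip{\nabla\ell_k(x^t)}{s}=0$. Smoothness and Eq.~(\ref{eq:growth}) then bound $\ell_k(\bar x)-\ell_k(x)$ by $C(|x-x^t|^2+\nu^2)$. Eqs.~(\ref{eq:chi}) and (\ref{eq:pi}) bound it by $C\nu$. Hence
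\[
\ell_k(\bar x)-\ell_k(x)\le C|x-x^t|^2+C\min\{\nu,\nu^2\}.
\]

For $k\ge2$ in $\cK$, the function $D_k$ is nonnegative and $\delta_k^{-2}$-smooth, so $\delta_k^2\|\nabla D_k\|^2\le2D_k$. Young's inequality gives
\[
D_k(u_k+e_k)\le2D_k(u_k)+\|e_k\|^2/\delta_k^2 .
\]
The function $D_k$ is also $(2/\delta_k)$-Lipschitz. By Eq.~(\ref{eq:res}),
\[
\omega_k(u_k+e_k)-\omega_k(u_k)-\ip{\xi_k}{e_k}=D_k(u_k+e_k)-D_k(u_k)\le D_k(u_k)+4\min\{\nu,\nu^2\}.
\]

Split $\nu=\nu_1+\nu_2$, where $\nu_1$ collects the levels with $\|v_i\|\le\sigma_1$. For $z\ge0$,
\[
\sqrt{\sigma_1^2+z^2}-\sigma_1\ge\tfrac13\min\{z,z^2/\sigma_1\}.
\]
Thus $\nu_2\le3\cH(v)$. By Cauchy--Schwarz, $\nu_1^2\le(\sum_{i\in\cS}1/\sigma_i)\,3\sigma_1\cH(v)\le C\cH(v)$. It follows that
\[
\min\{\nu,\nu^2\}\le4\nu_1^2+2\nu_2\le C\cH(v).
\]
Combining these estimates with Eq.~(\ref{eq:chi}), we get for every $k\in\cK$
\[
f(\bar x)+B\omega_k(r_k(\bar x))\le f(x)+B(\omega_k+D_k)(u_k)+\ip{\pi_k}{v}+C_1|x-x^t|^2+C_1\cH(v),
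\]
where $C_1$ does not depend on $a$ or $b$. Taking $b=C_1$ and $a\ge C_1$ proves (i).

\emph{Step 4: Proof of (ii) and (iii).} For differentiable $h$ and $r$,
\[
\cD_{h\circ r}(x',x)=\cD_h(r(x'),r(x))+\ip{\nabla h(r(x))}{r(x')-r(x)-r'(x)(x'-x)}.
\]
Applying this to Eq.~(\ref{eq:model}) gives
\begin{equation}\label{eq:breg}
\cD_{\phi_k}(y',y)=a|x'-x|^2+|u'-u|^2+2B\,\cD_{\omega_k}(u_k',u_k)+b\,\cD_{\cH}(v',v)+\mathrm{Err}.
\end{equation}
Here $\mathrm{Err}$ is the linearization error of $f+\sum_i\ip{\lambda_i}{r_i}$ for the following multipliers. At stiff levels, $\lambda_i=-\pi_{k,i}-b\nabla_i\cH(v)$. If $k$ is slack, $\lambda_k=B\nabla(\omega_k+D_k)(u_k)$, which has norm at most $3B/\delta_k$. All other multipliers are zero.

This family is $C$-bounded, by Eq.~(\ref{eq:pi}) and $\|\nabla_i\cH\|\le1/\sigma_i$. So Eq.~(\ref{eq:lagr}) gives $|\mathrm{Err}|\le C_2|x'-x|^2$, with $C_2$ independent of $a$. Take $a=\max\{C_1,C_2+1\}$. Since $\cH$ is convex, (ii) follows.

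For the upper estimate, Eq.~(\ref{eq:norms}) gives $\cD_\cH(v',v)\le\frac\Lambda2|v'-v|^2\le C\Lambda|y'-y|^2$. If $k$ is slack, then
\[
0\le\cD_{\omega_k}(u_k',u_k)\le\frac{\gamma^2\sigma_k}{2\delta_k^2}|x'-x|^2\le C\Lambda|x'-x|^2 .
\]
If $k$ is stiff, this term is kept exactly in $\hat\phi_y$. By Eq.~(\ref{eq:breg}), each $\phi_k(y')$ therefore exceeds its cut by an amount between $|y'-y|^2$ and $U|y'-y|^2$, with $U=C\Lambda$. Taking maxima over $k$ proves (iii). \hfill$\square$

\section{Detailed Proofs for Theorems \ref{thm:iter} and \ref{thm:comm}}\label{app:upper}

\emph{Step 1: The inner loop.} We give the standard argument \cite{nesterov}, because our cuts are not all affine. By Proposition~\ref{prop:model}(ii), $\phi$ is $2$-strongly convex in $|\cdot|$. Let $y^*=(x^*,u^*)$ be its minimizer and $\phi^*$ its minimum. Part (iii) and the optimality of $y^{q+1}$ imply, for all $y$,
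\[
\phi(y^{q+1})+U|y-y^{q+1}|^2\le\phi(y)+(U-1)|y-w^q|^2 .
\]
Choose $y=(1-\alpha)y^q+\alpha y^*$. Then
\begin{gather*}
y-y^{q+1}=\alpha(y^*-z^{q+1}),\qquad y-w^q=\alpha\,\frac{(y^*-z^q)+\alpha(y^*-y^q)}{1+\alpha},\\
\phi(y)\le(1-\alpha)\phi(y^q)+\alpha\phi^*-\alpha(1-\alpha)|y^*-y^q|^2 .
\end{gather*}
Convexity of $|\cdot|^2$ gives
\[
(U-1)|y-w^q|^2\le(1-\alpha)\big(|y^*-z^q|^2+\alpha|y^*-y^q|^2\big).
\]
Hence $E_q=\phi(y^q)-\phi^*+|z^q-y^*|^2$ satisfies $E_{q+1}\le(1-\alpha)E_q$. Since $E_0\le2(\phi(y^0)-\phi^*)$ and $(1-\alpha)^Q\le1/4$,
\begin{equation}\label{eq:half}
\phi(y^Q)-\phi^*\le\tfrac12\big(\Psi(x^t)-\phi^*\big).
\end{equation}

\emph{Step 2: Termination and feasibility.} By Proposition~\ref{prop:model}(i), each iteration that does not stop lowers $\Psi$ by at least $\eta$ and keeps the hard residuals zero. We have $\Psi(x^0)=f(x^0)+B\omega_1$ and $\Psi\ge\inf f+B\omega_1$. So there are at most $\Delta/\eta+1$ iterations.

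Let $x^t$ be the output. Put $\hat r_k=r_k(x^t)/\delta_k$ for $k\in\cK\setminus\{1\}$, and let $\varrho$ be the largest of $1-\theta$ and the numbers $\|\hat r_k\|$. Then
\[
\Psi(x^t)=f(x^t)+B\sqrt{1+\varrho^2}\le\Psi(x^0).
\]
Thus $B(\sqrt{1+\varrho^2}-\omega_1)\le\Delta$, and the choice of $B$ gives $\varrho\le1$.

\emph{Step 3: Complementarity.} The stopping test and Eq.~(\ref{eq:half}) give $\Psi(x^t)-\phi^*\le2\eta$. By optimality of $y^*$, there is a probability vector $\beta$, supported on $\{k:\phi_k(y^*)=\phi^*\}$, with
\begin{equation}\label{eq:opt}
\sum_k\beta_k\nabla\phi_k(y^*)=0 .
\end{equation}
Consequently,
\[
\Psi(x^t)-\phi^*=\sum_k\beta_k\big(\Psi(x^t)-\phi_k(y^0)\big)+\sum_k\beta_k\cD_{\phi_k}(y^0,y^*).
\]
For $k\in\cK\setminus\{1\}$ let $\zeta_k=\delta_k(\nabla\omega_k(u_k^*)-\xi_k)$. Convexity and smoothness of $\omega_k$ give $\cD_{\omega_k}(r_k(x^t),u_k^*)\ge\|\zeta_k\|^2/2$. Also,
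\[
\Psi(x^t)-\phi_k(y^0)=B\Big(\sqrt{1+\varrho^2}-\sqrt{1+\|\hat r_k\|^2}\Big)\ge\frac B3(\varrho-\|\hat r_k\|)^2 .
\]
The term $\Psi(x^t)-\phi_1(y^0)$ is nonnegative. Proposition~\ref{prop:model}(ii) now yields
\begin{equation}\label{eq:small}
|y^0-y^*|^2+B\sum_{k\in\cK\setminus\{1\}}\beta_k\Big(\tfrac13(\varrho-\|\hat r_k\|)^2+\|\zeta_k\|^2\Big)\le2\eta .
\end{equation}

For $k\in\cK\setminus\{1\}$ define
\[
\lambda_k=B\beta_k\nabla(\omega_k+D_k)(u_k^*)=\frac{B\beta_k}{\delta_k}\bigg(\frac{\hat r_k}{\sqrt{1+\|\hat r_k\|^2}}+2\zeta_k\bigg).
\]
Then
\[
\varrho\delta_k\|\lambda_k\|-\ip{\lambda_k}{r_k(x^t)}\le B\beta_k\big(\varrho-\|\hat r_k\|+4\|\zeta_k\|\big).
\]
Hard levels contribute zero to Eq.~(\ref{eq:comp}), whatever their multipliers. By Eq.~(\ref{eq:small}) and Cauchy--Schwarz, the left side of Eq.~(\ref{eq:comp}) is at most $C\sqrt\eta$.

\emph{Step 4: Stationarity.} Let $v^*$ correspond to $y^*$, and define
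\[
\tilde\lambda_i=\lambda_i\quad(i\text{ slack}),\qquad \tilde\lambda_i=-\sum_k\beta_k\pi_{k,i}-b\nabla_i\cH(v^*)\quad(i\in\cS).
\]
At hard levels set $\lambda_i=\tilde\lambda_i$. The family $\tilde\lambda$ is $C$-bounded, by Eq.~(\ref{eq:pi}) and because $\sigma_i\|\lambda_i\|\le C\beta_i$ at slack levels. So $\mathcal L=f+\sum_i\ip{\tilde\lambda_i}{r_i}$ is $C$-smooth in $|\cdot|$.

The $x$- and $u$-components of Eq.~(\ref{eq:opt}) read
\[
\nabla_{x_i}\mathcal L(x^*)=-\frac{2a(x_i^*-x_i^t)}{\sigma_i}\quad(i\in[n]),\qquad \lambda_i-\tilde\lambda_i=-\frac{2(u_i^*-u_i^0)}{\sigma_i}\quad(i\in\cS).
\]
At hard levels, both sides of the second identity are zero. For every $s\in\R^d$, Eqs.~(\ref{eq:norms}) and (\ref{eq:small}) give
\begin{align*}
\Big\langle\nabla f(x^t)+\sum_i r_i'(x^t)^\top\lambda_i,\ s\Big\rangle
&\le(2a+C)\,|x^*-x^t|\,|s|+2\gamma\sum_{i\in\cS}\frac{\|u_i^*-u_i^0\|\,\|s_{\le i}\|}{\sigma_i}\\
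&\le C\,|y^*-y^0|\,|s|\le C\sqrt{\eta\Lambda}\,\|s\| .
\end{align*}
With $\eta=c\epsilon/\Lambda$ and $c$ small enough, Eqs.~(\ref{eq:stat}) and (\ref{eq:comp}) both hold. Since $\Lambda\le C\Gamma$, Theorem~\ref{thm:iter} follows.

\emph{Step 5: Counting rounds.} Two rounds give the values at $x^t$ and all gradients $\nabla\chi_k(x^t)$. Back substitution takes $|\cS|$ rounds, since all $k$ are processed together. Each inner step takes two rounds, one for the values and one for the vector--Jacobian products. One round evaluates $\phi(y^Q)$, and the repair takes $|\cS|$ more.

An outer iteration thus uses at most $2Q+2|\cS|+3=\mathcal{O}(\sqrt\Lambda)$ rounds. In each round, a worker sends and receives $\mathcal{O}(d)$ numbers and makes $\mathcal{O}(n)$ calls for each $k\in\cK$. This proves Theorem~\ref{thm:comm}. \hfill$\square$

\section{Detailed Proofs for Theorem \ref{thm:lower}}\label{app:lower}

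The auxiliary notation in this appendix is independent of Algorithm~\ref{alg}. Let $i_1<\dots<i_m$ satisfy Eq.~(\ref{eq:depth}). Note that $m\ge1$ because $\delta_i\le1$. Put
\[
K=\gamma^{m-1},\qquad N=\lfloor\sqrt K\rfloor,\qquad T=\Big\lfloor\frac{c_0^2c_1^2K}{32\,\epsilon}\Big\rfloor,
\]
where the constants $c_0,c_1\in(0,1]$ are chosen below, independently of $K,N,T$. Assume $\epsilon\le c_0^2c_1^2/32$. Then $T\ge1$ and $TN\ge c\,\Gamma^{3/2}/\epsilon$. We show that $TN$ rounds do not suffice.

\emph{Step 1: The outer chain.} Fix smooth functions $\chi,\psi,W$ on $\R$ with the following properties.
\begin{itemize}
\item $\chi$ is nonincreasing, equals $1$ on $(-\infty,\frac12]$, and equals $0$ on $[1,\infty)$.
\item $\psi$ is nonnegative, has compact support, and equals $1+a$ for $|a|\le\frac12$.
\item $W(b)\ge\max\{2,b\}$, with equality for $b\le1$ and for $b\ge3$.
\end{itemize}
For $a,b\in\R^T$ let
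\[
V(a,b)=\sum_{k=1}^T\big(W(b_k)-a_k\big)+\sum_{k=2}^T\chi(b_{k-1})\psi(a_k).
\]
Each variable occurs in at most two terms, and $\chi'$, $\psi$, $W''$ have compact support. Hence
\begin{equation}\label{eq:V}
\begin{gathered}
V(0)\le3T,\qquad V\ge-\sqrt T\,\|a-b\|,\qquad \|\nabla V\|\le C\sqrt T,\\
\|\nabla^2V\|\le C,\qquad |V-\ip{\nabla V}{(a,b)}|\le CT .
\end{gathered}
\end{equation}
If $b_T<1$ and $k$ is the first index with $b_k<1$, then $\partial_{a_k}V=-1$ and $\partial_{b_k}V\le0$. Thus, for every $a$,
\begin{equation}\label{eq:front}
\partial_{a_k}V+\partial_{b_k}V\le-1 .
\end{equation}
Let $V_k$ be $V$ with the arguments $a_{k+1},\dots,a_T$ and $b_k,\dots,b_T$ set to zero. Then
\begin{equation}\label{eq:trunc}
V=V_k\quad\text{wherever all these arguments have absolute value below }\tfrac12 .
\end{equation}

\emph{Step 2: The inner chain.} Let $U_1,\dots,U_N$ be Haar-distributed orthogonal $D\times D$ matrices. Let $(u_1,\dots,u_T)$ be a uniformly random orthonormal frame in $\R^D$. The matrices and the frame are independent. Put $v_{k,0}=u_k$ and $v_{k,l}=U_lv_{k,l-1}$.

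For $y=(y_1,\dots,y_{3N})\in(\R^D)^{3N}$ define $(Ay)_l=y_{l+1}-O_ly_l$ for $l<3N$. Here $O_{N+l}=U_l$ for $l\in[N]$, and all other $O_l$ are the identity. Then $\|A\|\le2$. Let $Fy=(a(y),b(y))$, where
\[
a_k(y)=\frac1{\sqrt N}\sum_{l=1}^{N}\ip{u_k}{y_l},\qquad b_k(y)=\frac1{\sqrt N}\sum_{l=2N+1}^{3N}\ip{v_{k,N}}{y_l}.
\]
The rows of $F$ are orthonormal.

Write $\tilde y_l=(O_{l-1}\cdots O_1)^\top y_l$. Then $\|\tilde y_{l+1}-\tilde y_l\|=\|(Ay)_l\|$, so $\|\tilde y_{l+2N}-\tilde y_l\|\le\sqrt{2N}\|Ay\|$. Since $b_k-a_k=\ip{u_k}{N^{-1/2}\sum_{l\le N}(\tilde y_{l+2N}-\tilde y_l)}$,
\begin{equation}\label{eq:ab}
\|a(y)-b(y)\|\le2N\|Ay\| .
\end{equation}
Let $e^k$ be the vector with $\tilde y_l=u_k/\sqrt{3N}$ for all $l$. It is a unit vector in $\ker A$. We have $a_k(e^k)=b_k(e^k)=1/\sqrt3$, and all other entries of $Fe^k$ vanish.

To handle queries of unbounded norm, put
\[
\mu(y)=\sqrt{1+\|y\|^2/R^2},\qquad \hat y=y/\mu(y),\qquad H(y)=\mu(y)\,V(F\hat y).
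\]
Then $\|\hat y\|\le R$, $\|\nabla\mu\|\le1/R$, and $\|\nabla^2\mu\|\le1/R^2$. Evaluate $V$ and its derivatives at $F\hat y$, and let $Z=V-\ip{\nabla V}{F\hat y}$ and $\Pi=I-\hat y\nabla\mu^\top$. Differentiation gives
\[
\nabla H=F^\top\nabla V+Z\nabla\mu,\qquad \nabla^2H=\mu^{-1}\Pi^\top F^\top\nabla^2V\,F\,\Pi+Z\nabla^2\mu .
\]
Take $R=C'T$ with $C'$ a sufficiently large constant. By Eqs.~(\ref{eq:V}), (\ref{eq:front}), and (\ref{eq:ab}),
\begin{gather}
H(0)\le3T,\qquad H(y)\ge-2N\sqrt T\,\|Ay\|,\qquad \|\nabla H\|\le C\sqrt T,\qquad \|\nabla^2H\|\le C,\label{eq:H}\\
b_T(\hat y)<1\ \Longrightarrow\ \ip{\nabla H(y)}{e^k}\le-\tfrac12\ \text{ for some }k.\label{eq:Hfront}
\end{gather}

\emph{Step 3: The instance.} Let $x_1\in(\R^D)^{3N}$, and let $x_{i_1},\dots,x_{i_m}\in\R\times(\R^D)^{3N-1}$. Define
\[
\Phi_{i_1}(x)=\big(h(x_1),\,2c_0Ax_1\big),\qquad h(x_1)=\frac{c_0}{KT}\,H\big(\sqrt{KT}\,x_1\big).
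\]
By Eq.~(\ref{eq:H}), $h(0)\le3/K$ and $h(x_1)+\|2c_0Ax_1\|\ge0$. Choose $c_0$ so small that $3\Phi_{i_1}$ satisfies the response bounds in Assumption~\ref{as:smooth}.

The other selected levels amplify this response. Put $S_1x=x_{i_1}$ and, for $2\le l\le m$,
\[
\Phi_{i_l}(x)=G\,S_{l-1}x,\qquad S_lx=(S_{l-1}x+Gx_{i_l})/\gamma .
\]
Each $S_l$ has norm at most one, so these responses are linear and $G$-Lipschitz. Every remaining level is scalar, with response zero.

Since $S_lx=\gamma S_{l-1}x+(G/\gamma)r_{i_l}(x)$, Eq.~(\ref{eq:depth}) shows that every feasible $x$ satisfies
\begin{equation}\label{eq:amp}
\|S_mx-K\Phi_{i_1}(x)\|\le\sum_{l=1}^m\gamma^{m-l}\delta_{i_l}\le1 .
\end{equation}
Write $S_mx=(t,w)$ with $t\in\R$. Every worker receives the upper-level objective
\[
f(x)=c_1W\big(t+\sqrt{1+\|w\|^2}+5\big).
\]
Let $x^0$ have $x_1^0=0$ and zero residuals. This point does not depend on the random data, and it has $w=0$ and $0\le t\le3$. So $f(x^0)-\inf f\le9c_1$. The first two derivatives of $f$ are bounded by $Cc_1$. Both assumptions therefore hold for small $c_1$.

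We split $\Phi_{i_1}$ into two summands. Odd-numbered workers hold the blocks of $2c_0Ax_1$ that involve $U_l$ with $l$ odd. Even-numbered workers hold $h$ and all other blocks. Each summand is multiplied by $M$ divided by the size of its group, a factor of at most $3$, so that the average is $\Phi_{i_1}$. All other responses are common to all workers and are public.

This is an instance of Eq.~(\ref{eq:pll}), with $f_{i,j}=\frac12\|x_i-\Phi_{i,j}(x_{<i})\|^2$. The exact response of level $i$ is $\Phi_i$, and one local gradient step with unit step size returns $\Phi_{i,j}$.

\emph{Step 4: A stationary point reaches the end of the chain.} Suppose $x$ is feasible and satisfies Eq.~(\ref{eq:stat}). We claim that
\begin{equation}\label{eq:end}
b_T(\hat y)\ge1\qquad\text{for } y=\sqrt{KT}\,x_1 .
\end{equation}
By Eq.~(\ref{eq:amp}), $t+\|w\|\ge-2$. So the argument of $W$ in $f$ is at least $3$, and $W'=1$ there. Let $\lambda_*$ be the first coordinate of $\lambda_{i_1}$.

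Test the vector in Eq.~(\ref{eq:stat}) against the direction $s$ with $s_{i_1}=(1,0)$, $s_{i_l}=GS_{l-1}s$ for $l\ge2$, and all other blocks zero. We have $\|s\|=K$, $S_ms=(K,0)$, $r_{i_1}'(x)s=(1,0)$, and $r_i'(x)s=0$ for $i\ne i_1$. Therefore $|c_1K+\lambda_*|\le K\sqrt\epsilon$, which gives $|\lambda_*|\ge c_1K/2$.

If Eq.~(\ref{eq:end}) failed, we could also test against $(e^k,0,\dots,0)$, with $k$ from Eq.~(\ref{eq:Hfront}). Only $r_{i_1}$ depends on $x_1$, and $Ae^k=0$. We would obtain
\[
\sqrt\epsilon\ge|\lambda_*|\,|\ip{\nabla h(x_1)}{e^k}|\ge\frac{c_0c_1}{4}\sqrt{\frac KT}\ge\sqrt{2\epsilon},
\]
a contradiction.

\emph{Step 5: No protocol reaches the end in $TN$ rounds.} By conditioning on its random seed, we may assume the protocol is deterministic. We may also assume it uses exactly $TN$ rounds.

Define a \emph{truncated run} with $T$ phases of $N$ rounds each. In phase $k$, the oracles use $V_k$ in place of $V$. The transcript records all answers and all products with $U_l$ or $U_l^\top$ used to answer calls to the linear blocks. After phase $k$, we append $v_{k,0},\dots,v_{k,N}$ to the transcript, which takes one more product with each $U_l$. In phase $k$, the truncated $h$ depends only on $u_1,\dots,u_k$ and on vectors already appended.

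Let $\cT_k\subseteq\R^D$ be the span of the blocks of $x_1$ over all query points through phase $k$, with $\cT_0=\{0\}$. Include the output in $\cT_T$. Put $J=3N(MQ_0TN+1)+T$. This bounds $\dim\cT_k$ and the number of products with each matrix. Write $P_\cT$ for the orthogonal projection onto $\cT$. For $D>J$, let $\iota=J/(D-J)$. We claim that
\begin{equation}\label{eq:hidden}
\E\|P_{\cT_{k-1}}u_k\|^2\le\iota,\qquad \E\|P_{\cT_k}v_{k,N}\|^2\le(N+1)\iota\qquad(k\in[T]).
\end{equation}

The space $\cT_{k-1}$ is determined by the matrices and by $u_1,\dots,u_{k-1}$. Given these, $u_k$ is uniform on the unit sphere of a space of dimension at least $D-J$. This proves the first bound.

For the second bound, fix $k$. Let $\cE_l$ be the span of the inputs to $U_l$ and the outputs of $U_l^\top$ through round $l$ of phase $k$. Put $\beta_l=\E\|P_{\cE_l}v_{k,l-1}\|^2$. The workers holding $U_1$ do not hold $h$. So $\cE_1$ is also determined by the matrices and by $u_1,\dots,u_{k-1}$, and $\beta_1\le\iota$.

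Let $\mathcal G_l$ be generated by the frame, all matrices other than $U_l$, and the transcript through round $l$ of phase $k$. For $l=N$, this excludes the vectors appended after that phase. The truncated run accesses $U_l$ only through adaptive matrix--vector products. By invariance of Haar measure, given $\mathcal G_l$ the matrix $U_l$ is fixed on $\cE_l$ and is a uniformly random isometry from $\cE_l^\perp$ onto $(U_l\cE_l)^\perp$.

The vector $v_{k,l-1}$ is $\mathcal G_l$-measurable. Hence $v_{k,l}$ is the sum of two parts. The first is known and has norm $\|P_{\cE_l}v_{k,l-1}\|$. The second is uniform on a centered sphere of radius at most one, in a space of dimension at least $D-J$. For every $\mathcal G_l$-measurable subspace $\cT$ of dimension at most $J$, it follows that
\begin{equation}\label{eq:step}
\E\|P_\cT v_{k,l}\|^2\le\beta_l+\iota .
\end{equation}
During round $l+1$, the workers holding $U_{l+1}$ have no access to $U_l$. So $\cE_{l+1}$ is $\mathcal G_l$-measurable, and Eq.~(\ref{eq:step}) gives $\beta_{l+1}\le\beta_l+\iota$. Finally, $\cT_k$ is $\mathcal G_N$-measurable. One more application of Eq.~(\ref{eq:step}) proves Eq.~(\ref{eq:hidden}).

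Choose $D$ so large that $4R^2T(N+2)\iota\le1/10$. By Markov's inequality, with probability at least $9/10$ all projections in Eq.~(\ref{eq:hidden}) have norm below $1/(2R)$.

On this event, consider a query in phase $k$ and let $y=\sqrt{KT}x_1$. The vector $\hat y$ has norm at most $R$, and its blocks lie in $\cT_k$. By Cauchy--Schwarz,
\[
|a_{k'}(\hat y)|<\tfrac12\quad(k'>k),\qquad |b_{k'}(\hat y)|<\tfrac12\quad(k'\ge k).
\]
By Eq.~(\ref{eq:trunc}), the true and truncated functions agree near the query. By induction over the calls, the true run equals the truncated run. Its output has $|b_T(\hat y)|<\frac12$. By Eq.~(\ref{eq:end}), this output is infeasible or violates Eq.~(\ref{eq:stat}). \hfill$\square$

\end{document}
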